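\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\EE}{\mathcal{E}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\loss}{loss}

\title{\bf Bayesian Manipulation with Partial Information:\\ A Nearly Sharp Hardness Threshold for Borda\\ and Other Strict Scoring Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A manipulator who knows the other votes only as partial orders may look for the vote that makes her candidate win in the largest fraction of their extensions. For one manipulator and any scoring rule, a vote that wins in \emph{every} extension can be found in polynomial time whenever one exists. We show that this tractability is lost once a small chance of failure is allowed, and we determine almost exactly how much information has to be missing. Let $m$ be the number of candidates and let $\eps\in(0,1/2)$ be a constant.
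\begin{enumerate}
\item For Borda, and for every efficiently computable scoring rule with strictly decreasing scores, it is NP-hard to tell whether some vote wins in a $1-\eps$ fraction of the extensions or every vote wins in at most an $\eps$ fraction. This holds with at most $\log_2 m$ undetermined pairs per vote.
\item For every scoring rule, with at most $t$ undetermined pairs per vote, a randomized algorithm finds a vote within an additive $\eps$ of the best one in time $m^{2^{O(t\log^2 t)}}$ times a polynomial.
\end{enumerate}
Thus constant $t$ admits a polynomial time approximation scheme. For the rules in the first item, NP-hardness begins at $t\approx\log m$, up to a factor of order $(\log\log m)^2$, unless NP has randomized subexponential algorithms. The doubly exponential dependence on $t$ is necessary under the randomized Exponential Time Hypothesis. The algorithm rests on a logarithmic Sobolev inequality for the position of an element in a random linear extension.
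\end{abstract}

\section{Introduction}

Voting lets a group of agents reach a common decision, but by the Gibbard--Satterthwaite theorem every reasonable rule with three or more candidates sometimes rewards a voter for lying. Bartholdi, Tovey, and Trick~\cite{BTT} suggested that a useful lie might be too hard to compute. They also showed that scoring rules such as Borda have no such protection against a single manipulator who knows all the other votes.

\subsection{Motivation and Problem Formulation}

Dey, Misra, and Narahari~\cite{DMN} asked whether the protection returns when the manipulator knows only a partial order for each other voter. They studied three goals: winning in some extension of these orders (\textsc{Weak Manipulation}), in every extension where winning is possible (\textsc{Opportunistic Manipulation}), and in every extension (\textsc{Strong Manipulation}). For several scoring rules the first two problems are intractable, often with only a constant number of undetermined pairs per vote. The third is easy for one manipulator under every scoring rule.

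These results leave the underlying question open, because a single extension among exponentially many can decide the answer to each problem. A manipulator would be content with a vote that succeeds in 99\% of the extensions, and none of the results says whether she can find one. We therefore let the extension be uniformly random and ask for a vote whose probability of success is nearly the best possible. We want to know whether missing information makes this task hard, and how much of it is needed.

\subsection{Related Work}

Maximizing the probability of success was studied under the name \emph{Bayesian manipulation} by Lu, Tang, Procaccia, and Boutilier~\cite{LTPB}. They solve an integer program over sampled profiles. Their NP-hardness observation is inherited from coalitional Borda manipulation with complete information, so it does not apply to one manipulator. Conitzer, Sandholm, and Lang~\cite{CSL} prove hardness for one manipulator under uncertainty, using weighted or correlated voters. Conitzer, Walsh, and Xia~\cite{CWX} study dominating manipulations under partial orders, which again quantify over all extensions.

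Computing a winning probability exactly is \#P-hard in several models of independent voters~\cite{BBF,HAKW}. This does not stop a manipulator, since sampling evaluates any \emph{given} vote up to a small additive error~\cite{BBF,KK}. Our concern is the choice among the $m!$ votes. Dey and Misra~\cite{DM} determine how many undetermined pairs per vote make \textsc{Possible Winner} hard for many rules, and the answers there are small constants.

\subsection{Our Contribution}

Table~\ref{tab} summarizes our results. All of them concern one manipulator and unweighted voters whose partial votes are extended independently and uniformly at random.

\begin{itemize}
\item Missing information can make Borda hard to manipulate in a very strong sense. Even when some vote succeeds with probability $1-\eps$, no efficient algorithm can always find one that succeeds with probability $\eps$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$ [Theorem~\ref{hard}, Corollary~\ref{search}]. It suffices that the manipulator is unsure where the voters rank one hopeless candidate, within a window of logarithmic length. The result covers all efficiently computable, strictly decreasing scoring rules.
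\item A constant number of undetermined pairs per vote protects no scoring rule against a manipulator who accepts a constant additive error [Theorem~\ref{alg}]. This includes the settings in which \cite{DMN} prove \textsc{Opportunistic Manipulation} hard for scoring rules.
\item The upper and lower bounds nearly meet. For Borda and small constant error, the exponent of the best running time is $2^{t^{1+o(1)}}$, assuming the randomized Exponential Time Hypothesis (ETH) [Theorem~\ref{alg}, Corollary~\ref{search}].
\end{itemize}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|}\hline
Undetermined pairs per vote & Scoring rules & Complexity for constant $\eps$\\\hline
$O(1)$ & all & additive $\eps$ in polynomial time\\
$o(\log m/(\log\log m)^2)$ & all & additive $\eps$ in time $2^{m^{o(1)}}\cdot\mathrm{poly}$\\
$\log_2 m$ & strictly decreasing & $1-\eps$ versus $\eps$ is NP-hard\\\hline
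\end{tabular}
\caption{Summary of results. The algorithms are randomized.}\label{tab}
\end{table}

\paragraph{Organization of the paper:} Section~\ref{prelim} defines the problem. Section~\ref{sechard} proves the lower bounds and Section~\ref{secalg} the upper bound. Section~\ref{concl} lists open questions.

\section{Preliminaries}\label{prelim}

\subsection{Notations and Definitions}

A \emph{vote} $v$ is a linear order on the $m$ candidates, and $v(w)$ is the position of $w$ in it, with $1$ the top. A scoring vector $\alpha_1\ge\dots\ge\alpha_m$ of rationals gives $\alpha_j$ points for position $j$. A candidate \emph{wins} if its total is strictly larger than every other total. A scoring rule provides a vector for each $m$, computable in time polynomial in $m$.

A \emph{strict run} is a set of consecutive positions on which the scores strictly decrease. A rule has \emph{long strict runs} if, for some $\delta>0$ and all large $m$, it has a strict run of at least $m^\delta$ positions. Every strictly decreasing rule qualifies, including Borda ($\alpha_j=m-j$) and the harmonic rule ($\alpha_j=1/j$).

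A \emph{partial vote} is a partial order on the candidates. Its incomparable pairs are called \emph{undetermined}. If there are at most $t$ such pairs, it has at most $2^t$ linear extensions. Given partial votes $P_1,\dots,P_n$, we write $x=(x_1,\dots,x_n)$ for independent, uniformly random extensions, and $S_w$ for the total score of $w$ in $x$.

\subsection{Problem Definitions}

\begin{definition}[\textsc{Bayesian Manipulation}]
An instance $I$ consists of partial votes $P_1,\dots,P_n$ and a candidate $c$. The \emph{value} of a vote $v$ is $\val(v)=\Pr[c\text{ wins in }(x,v)]$. The task is to find a vote whose value is close to $\opt=\max_v\val(v)$.
\end{definition}

\subsection{Comparison with Weak, Opportunistic, and Strong Manipulation}

Following \cite{DMN}, an extension is \emph{viable} if some vote makes $c$ win in it, and a vote is \emph{opportunistic} if it makes $c$ win in all viable extensions. The next observation is immediate.

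\begin{observation}
Weak manipulation is possible exactly when $\opt>0$, and strong manipulation exactly when $\opt=1$. If an opportunistic vote exists, then $\opt$ is the probability that $x$ is viable. In that case, for a vote of value at least $\opt-\eps$, the probability that $x$ is viable and the vote fails is at most $\eps$.
\end{observation}

\textsc{Weak Manipulation} is NP-complete for $2$-approval with four undetermined pairs per vote~\cite{DMN}. So $\opt$ is hard to approximate multiplicatively even for constant $t$, and we use additive error.

\section{Hardness Results}\label{sechard}

We reduce from \textsc{Set Cover} with sets of bounded size.

\begin{lemma}[\cite{Feige,Trevisan}]\label{sc}
For every constant $\Gamma$ there is a constant $B$ such that the following is NP-hard. Given an integer $K$ and a family $\FF$ of subsets of $\{1,\dots,u\}$, each of size at most $B$, distinguish the case where at most $K$ sets cover $\{1,\dots,u\}$ from the case where every cover has more than $\Gamma K$ sets.
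\end{lemma}

\begin{theorem}\label{hard}
Fix a scoring rule with long strict runs and $\eps\in(0,1/2)$. It is NP-hard to distinguish $\opt\ge1-\eps$ from $\opt\le\eps$. This holds even when every vote has at most $\log_2m$ undetermined pairs and all undetermined pairs involve the same candidate.
\end{theorem}

For each element, the manipulator will be forced to rank one rival dangerously high, and her choice of rival selects a set containing that element. The rivals that belong to one set catch up with $c$ on nearly the same rare event. Her total risk therefore counts the distinct sets she selects.

\begin{proof}
Apply Lemma~\ref{sc} with $\Gamma=\lceil(6/\eps)\ln(1/\eps)\rceil$. We may assume that $1\le K\le u$, that the sets are nonempty, and that every element lies in some set. Choose $N$ so that $p=2^{-N}$ satisfies $\eps/6<Kp\le\eps/3$, and let $M=BN$. Choose $m\ge2^{2M}$ so that there is a strict run of at least $2M+2+B|\FF|+2MNu$ positions. A polynomially large $m$ suffices.

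Let the run start at position $a$, and let $g>0$ be the smallest difference of consecutive scores in it. Among all intervals of $2M$ positions in the run, take one whose first and last scores differ least. Call it the \emph{window}, and call this difference $\Delta$.

\emph{Candidates.} We list the candidates in a reference order $\sigma$.
\begin{itemize}
\item First come $c$ and then $\max(a,2M)$ \emph{dummies}, one of which is called $d$.
\item Next, for $e=1,\dots,u$, comes a block of \emph{rivals} $\{w_{e,T}:e\in T\in\FF\}$, followed by $2MN$ \emph{fillers}.
\item Further fillers occupy all remaining positions.
\end{itemize}
Let $\pi_e$ be the first position of block $e$. Each block and the $2MN$ fillers after it lie inside the run. By the choice of the window,
\begin{equation}\label{space}
\alpha_{\pi_e}-\alpha_{\pi_{e+1}}\ge N\Delta\qquad(e<u).
\end{equation}
The \emph{home} $h(w)$ of a rival in block $e$ is $\pi_e$. The home of a filler is its position in $\sigma$.

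\emph{Partial votes.} For each $T\in\FF$ take a \emph{base ranking} whose window holds, from the top,
\[
M-|T|\text{ dummies}\ \succ\ \{w_{e,T}:e\in T\}\ \succ\ M-1\text{ dummies}\ \succ\ d,
\]
with all unspecified orders fixed arbitrarily. Erase the comparisons between $d$ and the other candidates in the window, and include $N$ copies of this partial vote. It has $2M-1\le\log_2m$ undetermined pairs. In a random extension, $d$ takes a uniformly random position in the window, and every candidate it passes drops by one position.

For a rival $w$, let $\loss(w)$ be the number of points it loses relative to the base rankings. Then $0\le\loss(w)\le N\Delta$. Let $E_T$ be the event that \emph{all} rivals of $T$ have zero loss. These events are independent and each has probability $p$. If \emph{some} rival of $T$ has zero loss, then $d$ stays below the highest rival of $T$ in all $N$ copies. This has probability
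\begin{equation}\label{some}
\Big(\frac{M+|T|-1}{2M}\Big)^N\le p\,(1+1/N)^N\le3p.
\end{equation}

\emph{Complete votes.} We set the scores with cyclic blocks, as is customary~\cite{BD}. For each partial vote, add the other $m-1$ cyclic shifts of its base ranking. All candidates now tie when the partial votes are extended to their base rankings.

For any $w\neq d$ and $i<j$ we can transfer $\alpha_i-\alpha_j$ points from $d$ to $w$: add all $m$ cyclic shifts of a ranking that has $d$ at $i$ and $w$ at $j$, and then swap $d$ and $w$ in that one ranking. We make these transfers:
\begin{itemize}
\item $\alpha_1-\alpha_{h(w)}$ to each rival and each filler $w$;
\item $g$ to $c$ and to each rival;
\item $\alpha_1-\alpha_m$ to each non-dummy, repeated $N|\FF|+2$ times.
\end{itemize}
This takes polynomially many votes. The last transfers put every dummy strictly behind $c$, whatever the extension and the manipulator's vote.

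Define $\loss(w)=g$ for every filler $w$. When the manipulator votes $v$, the final score of a rival or filler $w$ minus the final score of $c$ is
\begin{equation}\label{lead}
\alpha_{v(w)}-\alpha_{h(w)}-\loss(w)+(\alpha_1-\alpha_{v(c)}).
\end{equation}
So $c$ wins exactly when (\ref{lead}) is negative for all rivals and fillers.

In the forward direction, let $\mathcal T$ be a cover with at most $K$ sets. Obtain $v$ from $\sigma$ by reordering each block so that it starts with a rival $w_{e,T}$ with $T\in\mathcal T$. Then (\ref{lead}) is negative for every filler and for every rival that is not first in its block. For the first rival of a block it equals $-\loss(w)$. By (\ref{some}), $\val(v)\ge1-3Kp\ge1-\eps$.

In the reverse direction, suppose every cover has more than $\Gamma K$ sets, and let $\val(v)>0$. Fix $e$. Only $\pi_e-1$ candidates precede block $e$ in $\sigma$, so some other candidate $w$ has $v(w)\le\pi_e$.

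If $w$ is a filler, then $\alpha_{v(w)}-\alpha_{h(w)}\ge g$. If $w$ is a rival from a later block, then $\alpha_{v(w)}-\alpha_{h(w)}\ge N\Delta$ by (\ref{space}). In both cases (\ref{lead}) is always nonnegative, contradicting $\val(v)>0$. Hence $w=w_{e,T(e)}$ for some set $T(e)\ni e$, and $c$ fails to win whenever $E_{T(e)}$ occurs. The sets $T(e)$ form a cover, so
\[
\val(v)\le(1-p)^{\Gamma K}\le e^{-\Gamma\eps/6}\le\eps.\qedhere
\]
\end{proof}

\begin{corollary}\label{search}
Fix a scoring rule with long strict runs and $\eps\in(0,1/2)$.
\begin{enumerate}
\item Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial time algorithm finds a vote of value at least $\eps$ on all instances with $\opt\ge1-\eps$.
\item Under the randomized ETH, no algorithm finds a vote of value at least $\opt-1/4$ in time $|I|^{2^{o(t)}}$, where $t$ is the largest number of undetermined pairs in a vote.
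\end{enumerate}
\end{corollary}

\begin{proof}
The value of the returned vote can be estimated by sampling. So the first algorithm would decide the gap problem of Theorem~\ref{hard} with parameter $\eps/2$, and the second with parameter $1/4$. A 3-SAT formula of size $s$ reduces to an instance with $|I|=s^{O(1)}$ and $t=O(\log s)$. The second algorithm would thus decide 3-SAT in time $2^{s^{o(1)}}$.
\end{proof}

\section{Approximation Algorithms}\label{secalg}

Throughout this section every partial vote has at most $t$ undetermined pairs, where $t\ge4$ without loss of generality. The scoring vector is arbitrary and is part of the input.

\begin{theorem}\label{alg}
For every $\eps>0$ there is a randomized algorithm that, with probability at least $2/3$, returns a vote of value at least $\opt-\eps$. It runs in time $m^{2^{O(t\log^2t)}}\cdot|I|^{O(1)}$, where the constants depend only on $\eps$.
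\end{theorem}

In the reduction, several rivals overtake $c$ on nearly the same event, whose probability is $2^{-\Theta(t)}$. We show that such coincidences disappear for somewhat rarer events. Sufficiently rare threats to $c$ behave as if they were independent, so only the sum of their probabilities matters, and a matching can minimize that sum. The remaining threats are few enough to be guessed.

Let $A_w$ be the set of indices $i$ such that $w$ is in an undetermined pair of $P_i$. In the other votes the position of $w$ is fixed. Each index lies in at most $k=2t$ of the sets $A_w$. We write $x_A=(x_i)_{i\in A}$ and $\Ent(f)=\E[f\ln f]-\E f\ln\E f$. We use the following known facts.

\begin{description}
\item[(F1)] If each $g_w$ depends only on $x_{A_w}$, then $\Var(\sum_wg_w)\le k\sum_w\Var(g_w)$. Indeed, in the orthogonal (Efron--Stein) decomposition~\cite[Ch.~8]{OD}, at most $k$ of the functions have a nonzero component on any nonempty index set. Apply Cauchy--Schwarz on each index set.
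\item[(F2)] (Shearer's inequality; see \cite{GLSS}.) Let $E$ be an event, and let $D_w$ be the relative entropy of the law of $x_{A_w}$ given $E$ with respect to its unconditional law. Then $\sum_wD_w\le k\ln(1/\Pr[E])$.
\item[(F3)] (Harris~\cite{Harris}.) Two nondecreasing functions of independent real random variables have nonnegative covariance.
\item[(F4)] (Esseen~\cite{Esseen}.) Let $Y_i$ be independent, let $Y_i'$ be independent copies, and let $\sigma>0$. The probability that $\sum_iY_i$ lies in a given interval of length $\sigma$ is $O\big(\sigma\,(\sum_i\E\min\{(Y_i-Y_i')^2,\sigma^2\})^{-1/2}\big)$.
\item[(F5)] (Stanley~\cite{Stanley}.) The position of an element in a uniformly random linear extension has a log-concave distribution.
\item[(F6)] (Rothaus~\cite{Rothaus}.) For every function $\psi$ and constant $y$, $\Ent((\psi+y)^2)\le\Ent(\psi^2)+2\E\psi^2$.
\end{description}

\subsection{The Position of One Candidate}

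We first show that the order of the other candidates leaves substantial randomness in the position of a candidate $w$. Fix one partial vote. Let $a$ and $b$ be the first and last possible positions of $w$. Then $R=b-a$ is the number of candidates incomparable to $w$, so $R\le t$.

Let $\mu_j$ be the probability that $w$ is at position $j$. Let $e_{j,r}$ be the probability that $w$ is at position $j$ and the next $r$ candidates are all incomparable to $w$. By sliding $w$ past them, $e_{j,r}$ is also the probability that $w$ is at position $j+r$ and the preceding $r$ candidates are incomparable to $w$.

\begin{lemma}\label{slide}
For $a\le j<j+r\le b$ and $d=b-j$,
\[
e_{j,r}\ge\mu_j\prod_{s=d-r+1}^{d}(1+4t/s^2)^{-1}.
\]
The same holds with $\mu_{j+r}$ in place of $\mu_j$ and $d=j+r-a$.
\end{lemma}

\begin{proof}
The second claim is the first one for the reversed order. Let $U$ be the set of candidates forced below $w$. When $w$ is at position $j$, the candidates below it are $U$ and a set $Y$ of $d$ candidates incomparable to $w$. Condition on the first $j$ positions and on the orders within $U$ and within $Y$.

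An extension is now described by a sequence $\nu_1\ge\dots\ge\nu_d\ge0$, where $\nu_i$ counts the members of $U$ above the $i$-th lowest member of $Y$. By transitivity, no member of $U$ is forced above a member of $Y$. This has two consequences. Every nonincreasing nonnegative sequence that is entrywise at most a feasible one is feasible. Also $\sum_i\nu_i\le t$, because the sum counts undetermined pairs.

Let $Q(s)$ count the feasible sequences with $\nu_i=0$ for all $i>s$. The conditional probability we need is $Q(d-r)/Q(d)$. So it suffices to prove $Q(s)\le(1+4t/s^2)\,Q(s-1)$.

Take a sequence counted by $Q(s)$ and one of the $q=\lceil s/2\rceil$ indices in $(s/2,s]$. The entries at these indices are at most $h=\lfloor2t/s\rfloor$. Delete the chosen entry and append a zero. The result is entrywise no larger, so it is counted by $Q(s-1)$. To undo this step, we insert a value from $\{0,\dots,h\}$ into a nonincreasing list of $q-1$ entries. A value that occurs $o$ times in the list has $o+1$ possible places, so there are at most $h+q$ choices in all. Hence $qQ(s)\le(h+q)Q(s-1)$, and $h/q\le4t/s^2$.
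\end{proof}

The next proof combines Lemma~\ref{slide} with the usual path method for functional inequalities.

\begin{lemma}\label{lsi}
Let $z$ be the order of the candidates other than $w$ in a random extension. Every function $\phi$ of the position of $w$ satisfies
\[
\Ent(\phi^2)\le O(t\ln t)\cdot\E\Var(\phi\mid z).
\]
\end{lemma}

\begin{proof}
Assume $R\ge1$. Put $W=\min(R,\sqrt t)$ and $r_0=\lceil R/W\rceil$. Then $r_0\le2W$ and $r_0\le R/2+1$. Define
\[
\EE_r=\sum_j\min(\mu_j,\mu_{j+r})(\phi_j-\phi_{j+r})^2,\qquad\EE=\max_{1\le r\le r_0}\EE_r .
\]

\emph{Step 1: $\EE=O(t/W^2)\,\E\Var(\phi\mid z)$.} Let $r\le r_0$. One of the two values of $d$ in Lemma~\ref{slide} is at least $(R+r)/2$, and then every $s$ in the product is at least $R/4$. So
\[
e_{j,r}\ge(1+64t/R^2)^{-r}\min(\mu_j,\mu_{j+r})=\Omega(W^2/t)\min(\mu_j,\mu_{j+r}).
\]
The last step uses $r=1$ if $R\le\sqrt t$, and $r\le2R/\sqrt t$ otherwise.

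Given $z$, the position of $w$ is uniform on an interval $I_z$, and $e_{j,r}=\E[\one\{j,j+r\in I_z\}/|I_z|]$. Let $y$ be the mean of $\phi$ on $I_z$. From $(\phi_j-\phi_{j+r})^2\le2(\phi_j-y)^2+2(\phi_{j+r}-y)^2$ we get $\sum_je_{j,r}(\phi_j-\phi_{j+r})^2\le4\,\E\Var(\phi\mid z)$. This proves Step 1.

\emph{Step 2: $\Ent(\phi^2)=O(W^2\ln t)\,\EE$.} Let $j_0$ maximize $\mu_j$, let $\psi=\phi-\phi_{j_0}$, and let $\omega_j=\mu_j(2+\ln(1/\mu_j))$. Since $\psi_j^2\le\E\psi^2/\mu_j$, (F6) gives
\[
\Ent(\phi^2)\le\sum_j\omega_j\psi_j^2.
\]
For $i>j_0$ let $\omega_i^+=\omega_i+\omega_{i+r_0}+\omega_{i+2r_0}+\cdots$, and define $\omega_i^+$ symmetrically for $i<j_0$. We claim that $\omega_i^+=O(W\ln t)\,\mu_i$.

Take $i>j_0$ and put $\tau=\ln(\mu_{j_0}/\mu_i)$. Since $\mu_i\ge e_{j_0,i-j_0}$, Lemma~\ref{slide} gives
\[
\tau\le\sum_{s=1}^R\ln(1+4t/s^2)=O(W\ln t).
\]
By (F5), $\mu_{i+qr_0}\le\mu_ie^{-\tau q/W}$ for $q\ge0$. The function $y(2+\ln(1/y))$ increases on $(0,1]$, and $\mu_{j_0}\ge1/(t+1)$. Therefore
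\[
\omega_i^+\le\mu_i\sum_{0\le q\le W}e^{-\tau q/W}\big(2+\ln(t+1)+\tau+\tau q/W\big)=\mu_i\cdot O(W\ln t+\tau),
\]
where we used $\tau\sum_qe^{-\tau q/W}\le\tau+W$. This proves the claim.

Now walk from each $j$ to $j_0$ by at most $W$ steps of length $r_0$, followed by at most one shorter step. By Cauchy--Schwarz, $\psi_j^2$ is at most $2W$ times the sum of the squared increments of $\phi$ on the long steps, plus twice the squared increment on the short step. The walks that use the step leaving $i$ have total weight $\omega_i^+$. By (F5), $\mu_i$ is the smaller of the probabilities at the two ends of that step. Hence
\[
\sum_j\omega_j\psi_j^2\le O(W\ln t)\Big(2W\EE_{r_0}+2\sum_{r<r_0}\EE_r\Big)=O(W^2\ln t)\,\EE.\qedhere
\]
\end{proof}

We return to the whole profile. Let $z^w$ record, for every vote, the order of the candidates other than $w$.

\begin{lemma}\label{hyper}
There is $\kappa=\Omega(1/(t\ln t))$ such that every event $E$ determined by the positions of $w$ satisfies $\E\big[\Pr[E\mid z^w]^2\big]\le\Pr[E]^{1+\kappa}$.
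\end{lemma}

\begin{proof}
We use the standard passage from a logarithmic Sobolev inequality to hypercontractivity. Choose $\kappa\le1$ so that Lemma~\ref{lsi} reads $\kappa\Ent(\phi^2)\le\E\Var(\phi\mid z)$, and let $q=2/(1+\kappa)$. Consider one vote and a function with $\E\phi^2=1$. Jensen's inequality for the measure $\phi^2\mu$ gives the first step in
\[
\|\phi\|_q^2\ge e^{-\kappa\Ent(\phi^2)}\ge1-\E\Var(\phi\mid z)=\|\E[\phi\mid z]\|_2^2 .
\]
So conditioning on $z$ is a contraction from $L^q(\mu)$ to $L^2$. Since $q\le2$, Minkowski's inequality shows that the tensor product of these contractions over all votes is again a contraction. Apply it to $\one_E$.
\end{proof}

\subsection{Rare Threats}

A \emph{$(\gamma,\Lambda)$-family} consists of events $B_w=\{S_w\ge\theta_w\}$, at most one for each candidate, whose probabilities satisfy $p_w\le\gamma$ and $\lambda:=\sum_wp_w\le\Lambda$. We assume $\gamma\le e^{-2}$ and $\Lambda\ge1$, and we discard events of probability zero. We first bound the negative correlation in such a family.

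\begin{lemma}\label{neg}
Every $(\gamma,\Lambda)$-family satisfies
\[
\sum_{w\ne u}\big(p_wp_u-\Pr[B_w\cap B_u]\big)\le O\big(k\Lambda^2/\ln(1/\gamma)\big).
\]
\end{lemma}

\begin{proof}
Consider each unordered pair once, named so that $p_u\le p_w$. Let $\eta=\gamma^{1/6}$, let $\rho=\Pr[B_w\mid x_{A_u}]/p_w$, and let $E_{wu}=\{\rho<1-\eta\}$. This event depends only on $x_{A_w\cap A_u}$. We have
\[
p_wp_u-\Pr[B_w\cap B_u]=p_wp_u\,\E[1-\rho\mid B_u]\le p_wp_u\big(\eta+\Pr[E_{wu}\mid B_u]\big).
\]
The terms with $\eta$ sum to at most $\eta\Lambda^2$. We split the other terms into two classes.

\emph{Pairs with $\Pr[E_{wu}]>\sqrt{p_u}$.} The relative entropy of $x_{A_u}$ given $B_w$ is $\E[\rho\ln\rho-\rho+1]\ge\eta^2\Pr[E_{wu}]/2$. Fix $w$. By (F2), the sum of $p_u$ over this class is at most
\[
\sqrt{p_w}\sum_u\Pr[E_{wu}]\le2k\eta^{-2}\sqrt{p_w}\ln(1/p_w)\le2k\gamma^{1/6}\ln(1/\gamma).
\]
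The class contributes at most $\Lambda$ times this amount.

\emph{Pairs with $\Pr[E_{wu}]\le\sqrt{p_u}$.} Let $D_{uw}$ be the relative entropy of $x_{A_w}$ given $B_u$. Data processing through the event $E_{wu}$ gives $D_{uw}\ge\frac12\Pr[E_{wu}\mid B_u]\ln(1/p_u)-1$. Fix $u$. By (F2), the sum over this class satisfies
\[
\sum_wp_w\Pr[E_{wu}\mid B_u]\le\frac{2\sum_wp_w(D_{uw}+1)}{\ln(1/p_u)}\le2k\gamma+\frac{2\Lambda}{\ln(1/\gamma)} .
\]
This class also contributes at most $\Lambda$ times the amount shown. Each of the three contributions is $O(k\Lambda^2/\ln(1/\gamma))$.
\end{proof}

A \emph{linear event} has the form $\{\sum_i\phi_i(x_i)<\theta\}$ or $\{\sum_i\phi_i(x_i)\le\theta\}$ for real functions $\phi_i$. Comparing a score with a constant, or with another score plus a constant, gives a linear event. Let $x'$ be an independent copy of $x$. Let $x^w$ agree with $x'$ on $A_w$ and with $x$ elsewhere.

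\begin{lemma}\label{flip}
Take a $(\gamma,\Lambda)$-family and functions $g_w(x_{A_w})\in[0,1]$ with $\E g_w=p_w$. Every linear event $H$ satisfies
\[
\sum_w\E\big[g_w\,|\one_H(x)-\one_H(x^w)|\big]=O\big(2^t\sqrt k\,\Lambda\gamma^{1/12}\big).
\]
\end{lemma}

\begin{proof}
Let $Y=\sum_i\phi_i(x_i)$, let $\rho_i=\max\phi_i-\min\phi_i$, and let $\sigma_w^2=\sum_{i\in A_w}\rho_i^2$. Candidates with $\sigma_w=0$ contribute nothing. Sort the others by decreasing $\sigma_w$, and let $r(w)$ be the rank of $w$. Each of the first $r(w)$ candidates $u$ satisfies $\sum_{i\in A_u}\min(\rho_i^2,\sigma_w^2)\ge\sigma_w^2$. Hence
\[
\sum_i\min(\rho_i^2,\sigma_w^2)\ge r(w)\,\sigma_w^2/k.
\]
Also $|\phi_i(x_i)-\phi_i(x_i')|=\rho_i$ with probability at least $4^{-t}$. By (F4), $Y$ lies in any given interval of length $\sigma_w$ with probability $O(2^t\sqrt{k/r(w)})$.

Let $y_w=2\sqrt{\ln(1/p_w)}$. By Hoeffding's inequality, $|Y(x)-Y(x^w)|>y_w\sigma_w$ has probability at most $2p_w^2$. Otherwise the indicator of $H$ can change only if $|Y(x^w)-\theta|\le y_w\sigma_w$, and this event is independent of $g_w$. So the term of $w$ is at most
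\[
2p_w^2+O\big(2^t\sqrt k\,p_wy_w\,r(w)^{-1/2}\big).
\]
Finally, $p_wy_w=O(p_w^{3/4})$, and H\"older's inequality gives
\[
\sum_wp_w^{3/4}r(w)^{-1/2}\le\Big(\sum_wp_w^{9/8}\Big)^{2/3}\Big(\sum_{r\ge1}r^{-3/2}\Big)^{1/3}=O(\Lambda\gamma^{1/12}).\qedhere
\]
\end{proof}

The next lemma is the one the algorithm uses. Its proof adapts the idea of monotone couplings from the Stein--Chen method~\cite{BHJ}.

\begin{lemma}\label{poisson}
For all $\Lambda\ge1$ and $\xi>0$ there is a constant $C=C(\Lambda,\xi)\ge1$ with the following property. Let $H$ be an intersection of at most $K\ge1$ linear events, and suppose $\ln(1/\gamma)\ge C(t\ln^2t+\ln K)$. Then every $(\gamma,\Lambda)$-family satisfies
\[
\big|\Pr[H\text{ occurs and no }B_w\text{ occurs}]-e^{-\lambda}\Pr[H]\big|\le\xi .
\]
\end{lemma}

\begin{proof}
Let $f_w=\one_{B_w}$ and $h_w=\E[f_w\mid z^w]$. Both depend only on $x_{A_w}$ and have mean $p_w$. Put $X=\sum_wf_w$, $X_w=X-f_w$, and $Z=\sum_wh_w$. Lemma~\ref{hyper} and (F1) give
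\begin{equation}\label{vars}
\sum_w\E h_w^2\le\Lambda\gamma^\kappa,\qquad\Var Z\le k\Lambda\gamma^\kappa,\qquad\Var X\le k\Lambda .
\end{equation}
For $s\in[0,1]$ let $F(s)=\E[\one_H(1-s)^X]$ and $G_w=(1-s)^{X_w}$, with $0^0=1$. Then
\[
-F'(s)=\sum_w\E[f_wG_w\one_H(x)].
\]
We turn this sum into $\lambda F(s)$ in five steps.

\emph{Step 1.} Replace $\one_H(x)$ by $\one_H(x^w)$. By Lemma~\ref{flip} and a union bound, the error is $O(K2^t\sqrt k\,\Lambda\gamma^{1/12})$.

\emph{Step 2.} Replace $f_w$ by $h_w$. Condition on $z^w$ and $x'$. This fixes $x^w$, and the positions of $w$ in the different votes remain independent. Moving $w$ up cannot decrease $f_w$. It raises no other candidate, so it cannot increase $X_w$.

As a function of the integer $j\ge0$, $(1-s)^j$ is nonincreasing and $j+(1-s)^j$ is nondecreasing. So $G_w$ and $-X_w-G_w$ are both nondecreasing as $w$ moves up. By (F3),
\[
0\le\Cov(f_w,G_w\mid z^w)\le-\Cov(f_w,X_w\mid z^w).
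\]
The error of this step is therefore at most
\begin{align*}
\sum_w\E[(h_w-f_w)X_w]&\le\E[ZX]-\sum_{w\ne u}\Pr[B_w\cap B_u]\\
&=\Cov(Z,X)+\sum_wp_w^2+\sum_{w\ne u}\big(p_wp_u-\Pr[B_w\cap B_u]\big).
\end{align*}
By (\ref{vars}) and Lemma~\ref{neg}, this is at most $k\Lambda\gamma^{\kappa/2}+\Lambda\gamma+O(k\Lambda^2/\ln(1/\gamma))$.

\emph{Step 3.} Replace $\one_H(x^w)$ by $\one_H(x)$. Lemma~\ref{flip} with $g_w=h_w$ gives the same bound as in Step 1.

\emph{Step 4.} Replace $G_w$ by $(1-s)^X$. The error is at most $\sum_w\E[h_wf_w]=\sum_w\E h_w^2\le\Lambda\gamma^\kappa$.

\emph{Step 5.} The sum is now $\E[Z\one_H(1-s)^X]$. Replace $Z$ by its mean $\lambda$. The error is at most $\sqrt{k\Lambda\gamma^\kappa}$.

We have $k=2t$ and $\gamma^\kappa\le t^{-\Omega(C)}$. So for large $C$ the five errors sum to at most $\xi$. Thus $|F'(s)+\lambda F(s)|\le\xi$ for all $s$. Integrating $(e^{\lambda s}F(s))'$ over $[0,1]$ gives $|F(1)-e^{-\lambda}F(0)|\le\xi$, which is the claim.
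\end{proof}

\subsection{The Algorithm}

\begin{proof}[Proof of Theorem~\ref{alg}]
Assume $\eps\le1/10$ and that $1/\eps$ is an integer. We obtain error $12\eps$, which suffices after rescaling. Moving $c$ to the top of a vote never lowers its value, so we consider only votes with $c$ first. For $w\ne c$ and $j\ge2$ let $T_{w,j}=S_w+\alpha_j-\alpha_1$. The vote $v$ succeeds exactly when $T_{w,v(w)}<S_c$ for all $w\ne c$.

\emph{Parameters.} The following depend only on $\eps$:
\[
L_0=2/\eps+3,\quad\Lambda_0=\lceil\ln(1/\eps)\rceil+1,\quad\beta=\frac{\eps}{L_0\Lambda_0},\quad\Lambda=\frac2\beta,\quad\xi=\frac{\eps}{L_0},\quad J=\frac{\Lambda_0}{\eps}.
\]
Let $C=C(\Lambda,\xi)$ be the constant of Lemma~\ref{poisson}. Write $K_r=t/(\eps\gamma_r)$, and choose $\gamma_0>\dots>\gamma_J$ in turn as the largest powers of $1/2$ with
\[
\ln\frac1{\gamma_0}\ge Ct\ln^2t,\qquad\ln\frac1{3\gamma_{r+1}}\ge C\big(t\ln^2t+\ln(K_r+2)\big).
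\]
Since $J$ is a constant, $K_J=2^{O(t\log^2t)}$.

\emph{Sampling.} We can sample $x$ by listing the extensions of each vote. We first find numbers $q_1<\dots<q_L$, with $L\le L_0$, such that $q_1$ and $q_L$ are the least and greatest possible values of $S_c$ and
\[
\Pr[q_l<S_c<q_{l+1}]\le\eps\qquad(l<L).
\]
For this, estimate the distribution function of $S_c$ uniformly within $\eps/4$, and take the two extreme values together with the empirical quantiles at multiples of $\eps/2$. Put $q_{L+1}=\infty$.

Next we compute estimates $\hat\rho_l(w,j)$ of the \emph{risks} $\rho_l(w,j)=\Pr[T_{w,j}\ge q_l]$, each within $\min(\gamma_J,\eps/(4L_0m))$. We use enough samples that all estimates, including those in the last step below, are accurate with probability at least $2/3$. Assume from now on that they are.

\emph{Enumeration.} We try every choice of
\begin{itemize}
\item indices $l_0\le L$ and $0\le r<J$;
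\item at most $K_J$ candidates other than $c$, together with distinct positions for them in $\{2,\dots,m\}$;
\item weights $b_l\in\{\beta,2\beta,\dots,1+\beta\}$ for $l_0\le l\le L$.
\end{itemize}
For each choice we compute a minimum-cost perfect matching, if one exists, between the remaining candidates and the remaining positions. The pair $(w,j)$ is allowed if $\hat\rho_{l_0}(w,j)\le2\gamma_{r+1}$, and it costs $\sum_{l\ge l_0}b_l\hat\rho_l(w,j)$. Each matching completes a vote. We add one arbitrary vote to this list, estimate all the values within $\eps$, and return the vote with the best estimate.

The running time is $m^{O(K_J)}|I|^{O(1)}$. It remains to show that the list contains a vote of value at least $\opt-10\eps$. Let $v^*$ be an optimal vote. We may assume $\opt\ge2\eps$.

\emph{The choice of $l_0$ and $r$.} Let $M=\max_{w\ne c}T_{w,v^*(w)}$. Let $l_0$ be the least index with $\Pr[M<q_{l_0}]\ge2\eps$. It exists because $\Pr[M<q_L]\ge\opt$. Then
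\begin{equation}\label{low}
\Pr[M<S_c<q_{l_0}]\le3\eps .
\end{equation}
Indeed, this event is empty if $l_0=1$, and otherwise it implies $M<q_{l_0-1}$ or $q_{l_0-1}<S_c<q_{l_0}$.

Let $p_w=\rho_{l_0}(w,v^*(w))$. By (F1) and Chebyshev's inequality, $2\eps\le\Pr[M<q_{l_0}]\le k/\sum_wp_w$. So $\sum_wp_w\le t/\eps$, and for each $r$ at most $K_r$ candidates have $p_w>\gamma_r$.

The numbers $p_w\le\gamma_0$ sum to at most $\Lambda_0$. Otherwise some of them would have a sum in $(\Lambda_0,\Lambda_0+1]$, and Lemma~\ref{poisson}, with $H$ the whole space, would give $\Pr[M<q_{l_0}]\le e^{-\Lambda_0}+\xi<2\eps$.

Hence for some $r<J$ the numbers $p_w\in(\gamma_{r+1},\gamma_r]$ sum to at most $\eps$. Call these candidates \emph{medium}. Call $w$ \emph{heavy} if $p_w>\gamma_r$, and \emph{light} if $p_w\le\gamma_{r+1}$. We consider the choice that places the heavy and medium candidates as $v^*$ does.

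\emph{An approximate formula for the value.} Let $H$ be the event that $T_{w,v^*(w)}<S_c$ for all heavy $w$. All sums over $l$ below run over $l_0\le l\le L$. For a vote $v$ that agrees with $v^*$ on the heavy and medium candidates, define
\[
\lambda_l(v)=\sum_{w\text{ light}}\rho_l(w,v(w)),\qquad\pi_l=\Pr[H,\ q_l\le S_c<q_{l+1}],\qquad\Phi(v)=\sum_l\pi_le^{-\lambda_l(v)} .
\]
Write $\lambda_l^*=\lambda_l(v^*)$. These numbers are nonincreasing in $l$ and at most $\Lambda_0$. The intersection of $H$ with any interval constraint on $S_c$ is an intersection of at most $K_r+2$ linear events, so Lemma~\ref{poisson} applies to it.

If $v^*$ succeeds and $S_c=q_l$, then $H$ occurs and every light $w$ has $T_{w,v^*(w)}<q_l$. If it succeeds and $q_l<S_c<q_{l+1}$, the same holds with the bound $q_{l+1}$. So (\ref{low}) and Lemma~\ref{poisson} give
\begin{align}
\opt&\le3\eps+2L\xi+\Phi(v^*)+\sum_{l<L}\Pr[q_l<S_c<q_{l+1}]\big(e^{-\lambda^*_{l+1}}-e^{-\lambda^*_l}\big)\notag\\
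&\le\Phi(v^*)+6\eps.\label{upper}
\end{align}
The last step holds because each probability in the sum is at most $\eps$ and the differences telescope.

Conversely, $v$ succeeds if, for some $l\ge l_0$, the event $H$ occurs, $q_l\le S_c<q_{l+1}$, every light $w$ has $T_{w,v(w)}<q_l$, and every medium $w$ has $T_{w,v(w)}<q_{l_0}$. Suppose that $v$ uses only allowed pairs for the light candidates and that $\lambda_l(v)\le\Lambda$ for all $l\ge l_0$. Its light risks are then at most $3\gamma_{r+1}$, and Lemma~\ref{poisson} gives
\begin{equation}\label{lower}
\val(v)\ge\Phi(v)-L\xi-\eps\ge\Phi(v)-2\eps .
\end{equation}

\emph{The choice of weights.} Let $b_l^*=\pi_le^{-\lambda_l^*}$, and let $b_l$ be the least multiple of $\beta$ that exceeds $b_l^*$. The light pairs of $v^*$ are allowed, so a perfect matching exists. Let $v$ be the vote that the algorithm builds for this choice. The cost of any matching is within $\eps/2$ of its cost under the true risks. Therefore
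\begin{equation}\label{cost}
\sum_lb_l\lambda_l(v)\le\sum_lb_l\lambda_l^*+\eps\le\sum_lb_l^*\lambda_l^*+2\eps .
\end{equation}
Since $ye^{-y}\le1$ and $\sum_l\pi_l\le1$, the right side is at most $2$. So $\lambda_l(v)\le2/\beta=\Lambda$, and (\ref{lower}) applies to $v$. By convexity of $e^{-y}$, the inequalities $b_l^*\le b_l$, and (\ref{cost}),
\[
\Phi(v)\ge\Phi(v^*)-\sum_lb_l^*\big(\lambda_l(v)-\lambda_l^*\big)\ge\Phi(v^*)-2\eps .
\]
Together with (\ref{upper}) and (\ref{lower}), this gives $\val(v)\ge\opt-10\eps$.
\end{proof}

\begin{corollary}
Fix any scoring rule, $\eps\in(0,1/2)$, and a function $t(m)=o(\log m/(\log\log m)^2)$. With at most $t(m)$ undetermined pairs per vote, distinguishing $\opt\ge1-\eps$ from $\opt\le\eps$ is not NP-hard, unless every problem in NP has a randomized algorithm with running time $2^{s^{o(1)}}$ on inputs of size $s$.
\end{corollary}

\begin{proof}
Here $t\log^2t=o(\log m)$. So Theorem~\ref{alg}, followed by sampling, estimates $\opt$ within any constant in time $2^{m^{o(1)}}|I|^{O(1)}$.
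\end{proof}

\section{Conclusion}\label{concl}

Against a single manipulator who regards all extensions as equally likely and accepts a small additive error, a bounded amount of missing information per vote gives scoring rules no computational protection. A logarithmic amount makes Borda hard to manipulate in the worst case, even when an almost certain manipulation exists.

Several questions remain. We do not know whether the factor $\log^2t$ in Theorem~\ref{alg} can be removed, or whether the exponent of $m$ can be made independent of $t$ for Borda. Theorem~\ref{hard} needs some assumption on the rule, because for constant $k$ one can evaluate all $O(m^k)$ ballots of $k$-approval by sampling. Our lower bound does not cover $k$-approval with growing $k$. Finally, our partial orders are chosen adversarially, and it would be interesting to know whether hardness persists when they are drawn from a natural distribution.

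\end{document}
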